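\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Viscosity Solutions of Zubov's Equation:\\ A Short Proof of Existence, Uniqueness, and Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Liu, Meng, Fitzsimmons, and Zhou on the generalized Zubov equation in a bounded domain. Uniqueness follows from one differential inequality: a weighted square of the difference between two solutions increases strictly along trajectories wherever it is positive, and so has no positive maximum. Lipschitz and $C^1$ regularity both follow from one geometric series. The proof quotes no theorem on viscosity solutions. It also removes two hypotheses from the uniqueness statement, namely Lipschitz continuity of the cost and monotonicity of the nonlinearity.
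\end{abstract}

\section{Introduction}

A basic question about a stable equilibrium is which initial states it attracts. Zubov \cite{zubov} answered it with a partial differential equation (PDE), whose solution is less than $1$ exactly on the domain of attraction. This solution need not be differentiable, so the equation is usually read in the viscosity sense \cite{CL,BCD}. Numerical methods solve it on a bounded set, and one then needs to know that the boundary value problem has only the intended solution.

Liu, Meng, Fitzsimmons, and Zhou \cite[Theorem 2]{LMFZ} established this, together with Lipschitz and $C^1$ regularity, for the equation $DW\cdot f=-\omega\,\psi(W)(1-W)$ on which they train neural Lyapunov functions. Their uniqueness proof has two stages. Near the equilibrium, a change-of-variables theorem reduces the problem to a linear equation, for which uniqueness is drawn from the optimality principles in \cite{BCD}. Away from the equilibrium, they prove a comparison principle by doubling the variables. That stage uses Lipschitz continuity of $\omega$ and inverts the decreasing function $s\mapsto(1-s)\psi(s)$. For regularity, they make two quadratic Lyapunov estimates, one for pairs of trajectories and one for the variational equation. They then check that a candidate gradient is well defined, is continuous, and is the derivative.

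Several other works are close to this result. Camilli, Gr\"une, and Wirth \cite{CGW} treat perturbed systems with $\psi\equiv1$, relying on Soravia's optimality principles \cite{soravia}. Malisoff \cite{malisoff}, also with $\psi\equiv 1$, allows non-Lipschitz costs. His proofs are the nearest in spirit to ours, since they argue along trajectories, but they import the inequalities that make this possible from \cite{BCD}. Meng, Zhou, and Liu \cite{MZL} study constant $\psi$ for exponentially stable equilibria. The recent extensions to safety constraints \cite{ML25,ML26} refer back to the arguments of \cite{LMFZ,CGW} for uniqueness.

The proof in this paper replaces both stages of the uniqueness argument by one computation. If $u$ is a second solution and $\kappa$ is a large constant, then along trajectories
\[
E=e^{-2\kappa W}(u-W)^2\qquad\text{satisfies}\qquad \dot E\ge 2\omega\,\psi(u)\,E .
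\]
Since $\dot E=0$ at an interior maximum, $E$ must vanish. The equilibrium needs no separate analysis, and neither monotonicity nor a Lipschitz cost is required. The only fact about viscosity solutions behind this computation is that they can be differentiated along trajectories. This is classical, and we include a short proof from the definition. For regularity, we use that the time-$T$ map of the flow is a contraction near the equilibrium, which reduces both claims to summing a geometric series.

\medskip
\noindent\textbf{Notation:} We write $\abs{\cdot}$ for the Euclidean norm, $\norm{\cdot}$ for the induced matrix norm, and $Dh$ for the derivative of $h$. The class $C(\bar\Omega,I)$ consists of the continuous maps from $\bar\Omega$ into $I$.

\section{Problem Formulation}\label{sec:problem}

Let $f:\Real^n\to\Real^n$ be locally Lipschitz, and let the origin be an asymptotically stable equilibrium of
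\begin{equation}\label{eq:sys}
\dot x=f(x).
\end{equation}
Write $\phi(t,x)$ for the flow and $\D=\{x:\phi(t,x)\to0\text{ as }t\to\infty\}$ for the domain of attraction.

Apart from calculus, we use only the following standard facts. The flow is defined on an open subset of $\Real\times\Real^n$, is locally Lipschitz, and is $C^1$ if $f$ is. The set $\D$ is open, and each trajectory lies entirely inside or entirely outside it. (See \cite{teschl} for these.) A locally Lipschitz function is differentiable almost everywhere (Rademacher's theorem).

For a real function $v$, we write
\[
\dot v(x)=\frac{d}{dt}\,v(\phi(t,x))\Big|_{t=0}
\]
when this two-sided derivative exists. It obeys the rules of one-variable calculus. In particular, it vanishes at a local extremum of $v$, and it equals $Dv(x)\cdot f(x)$ if $v$ is differentiable at $x$.

\begin{definition}\label{def:visc}
Let $\Omega\subseteq\Real^n$ be open and let $H:\Omega\times\Real\to\Real$ be continuous. We call $u\in C(\Omega)$ a \emph{viscosity solution} of $Du\cdot f=-H(x,u)$ if, for every $h\in C^1(\Omega)$,
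\begin{align*}
Dh(x)\cdot f(x)&\ge -H(x,u(x))\quad\text{at each local maximum $x$ of $u-h$},\\
Dh(x)\cdot f(x)&\le -H(x,u(x))\quad\text{at each local minimum $x$ of $u-h$}.
\end{align*}
\end{definition}

This is the sign convention of \cite{LMFZ}. Our aim is to derive \cite[Theorem 2]{LMFZ} from this definition and the facts above.

\section{PDE Characterization of the Domain of Attraction}

\subsection{Lyapunov equation}

Let $\omega:\Real^n\to\Real$ be continuous, with $\omega(0)=0$ and $\omega>0$ elsewhere. Put
\begin{equation}\label{eq:V}
V(x)=\int_0^\infty\omega(\phi(t,x))\,dt\quad\text{for }x\in\D,\qquad V(x)=\infty\quad\text{for }x\notin\D .
\end{equation}

\begin{assumption}\label{as:omega}
The data $f$ and $\omega$ have the following properties.
\begin{enumerate}[(i)]
\item $\inf_{\abs{x}>\delta}\omega(x)>0$ for every $\delta>0$.
\item $V(x)\to0$ as $x\to0$.
\item Solutions of \eqref{eq:sys} that start on $\partial\D$ exist for all $t\ge0$.
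\end{enumerate}
\end{assumption}

Items (i) and (ii) restate \cite[Assumption 1]{LMFZ}. Item (iii) is implicit there, because $V$ is defined by the integral over $[0,\infty)$ at every point of $\Real^n$. By (i), that integral is infinite off $\D$, in agreement with \eqref{eq:V}. Remark~\ref{rem:escape} describes what happens without (iii). The next assumption is used only for regularity.

\begin{assumption}\label{as:f}
The field $f$ is $C^1$, and there are $M,\lambda>0$ such that $\abs{\phi(t,x)}\le Me^{-\lambda t}\abs{x}$ for all $t\ge0$ and all $x$ near the origin.
\end{assumption}

\begin{proposition}\label{prop:V}
Under Assumption~\ref{as:omega}, the function $V$ has these properties.
\begin{enumerate}[(1)]
\item $V:\Real^n\to[0,\infty]$ is continuous. On $\D$, it is finite and $\dot V=-\omega$.
\item If Assumption~\ref{as:f} holds and $\omega$ is locally Lipschitz (respectively $C^1$), then $V$ is locally Lipschitz (respectively $C^1$) on $\D$.
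\end{enumerate}
\end{proposition}

We prove this in Appendix~\ref{app:V}. The next result, proved in Appendix~\ref{app:char}, connects derivatives along trajectories with viscosity solutions.

\begin{proposition}\label{prop:char}
Let $\Omega\subseteq\Real^n$ be open and $u,\ell\in C(\Omega)$. Then $u$ is a viscosity solution of $Du\cdot f=-\ell$ if and only if $\dot u$ exists and equals $-\ell$ throughout $\Omega$.
\end{proposition}

\begin{remark}
Neither statement is new. Proposition~\ref{prop:V} is part of \cite[Propositions 1 and 2]{LMFZ}. Our proof of item (1) splits the integral as that paper does, and our proof of item (2) uses the time-$T$ map, a standard device in dynamics. Proposition~\ref{prop:char} goes back to Crandall and Lions \cite{CL}; see also \cite[Proposition II.5.18]{BCD}. We prove it with the usual quadratic penalty \cite{CEL}, centered on a single trajectory and damped by a Gronwall factor, as in the invariance theorems of Bony and Brezis \cite{bony,brezis}.
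\end{remark}

\subsection{Zubov equation}

Let $\psi:\Real\to\Real$ be locally Lipschitz and positive on $[0,\infty)$. The solution of
\[
\beta'=\psi(\beta)(1-\beta),\qquad\beta(0)=0,
\]
is $C^1$ on $[0,\infty)$ and increases to $1$. We set $\beta(\infty)=1$ and define
\begin{equation}\label{eq:W}
W=\beta\circ V:\Real^n\to[0,1],
\end{equation}
so that $\D=\{W<1\}$. The generalized Zubov equation of \cite{LMFZ} is
\begin{equation}\label{eq:zubov}
Du\cdot f=-\omega\,\psi(u)(1-u)\quad\text{in }\Omega,
\end{equation}
with the side conditions
\begin{equation}\label{eq:bc}
u(0)=0,\qquad u=W\ \text{ on }\partial\Omega .
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:omega} holds and that $\Omega$ is a bounded open neighborhood of the origin.
\begin{enumerate}[(1)]
\item $W$ is the unique viscosity solution $u\in C(\bar\Omega)$ of \eqref{eq:zubov}--\eqref{eq:bc} with $\psi(u)>0$. In particular, it is the unique viscosity solution in $C(\bar\Omega,I)$ for any interval $I\supseteq W(\bar\Omega)$ on which $s\mapsto(1-s)\psi(s)$ is nonincreasing.
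\item If Assumption~\ref{as:f} holds and $\omega$ is locally Lipschitz, then on $\Real^n\setminus\partial\D$ the function $W$ is locally Lipschitz and solves the equation in \eqref{eq:zubov} almost everywhere.
\item If Assumption~\ref{as:f} holds and $\omega$ is $C^1$, then $W\in C^1(\Real^n\setminus\partial\D)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}
The second sentence of item (1), together with items (2) and (3), is \cite[Theorem 2]{LMFZ}, where $\omega$ is assumed locally Lipschitz throughout. The first sentence of item (1) is stronger. For instance, it gives uniqueness among all nonnegative solutions, for every admissible $\psi$.
\end{remark}

\begin{remark}\label{rem:escape}
Assumption~\ref{as:omega}(iii) is automatic if $\D$ is bounded or $f$ is globally Lipschitz. We use it only to prove continuity at points of $\partial\D$. Without it, items (2) and (3) still hold, and the same proof gives item (1) whenever $W$ is continuous on $\bar\Omega$. Continuity is part of what item (1) asserts, so the proof covers every case in which that item is true. The following example shows that continuity can fail if (iii) is simply dropped.
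\end{remark}

\begin{example}
On $\Real^2=\mathbb{C}$, take
\[
\dot z=z^2-z,\qquad \omega(z)=\frac{\abs{z}^2}{\abs{z}^2+\abs{1-z}^2},\qquad\psi\equiv2 .
\]
The variable $\zeta=z/(1-z)$ satisfies $\dot\zeta=-\zeta$. Hence $\D=\mathbb{C}\setminus[1,\infty)$, and solutions starting in $(1,\infty)$ escape in finite time. On $\D$ we have $\omega=\abs{\zeta}^2/(1+\abs{\zeta}^2)$, so $V=\frac12\ln(1+\abs{\zeta}^2)$ and $W=1-e^{-2V}=\omega$. All of our assumptions except (iii) hold. However, $W(2)=1$, while $W(z)\to4/5$ as $z\to2$ within $\D$.
\end{example}

\section{Conclusions}

Once viscosity solutions of Zubov's equation are differentiated along trajectories, uniqueness reduces to the first-derivative test at a maximum. The weight $e^{-2\kappa W}$ absorbs the variation of $\psi$, which explains why monotonicity is unnecessary. Regularity needs only that one time-$T$ map contracts near the equilibrium. The argument relies on there being a single trajectory through each point, and we make no claim about the perturbed or controlled equations of \cite{CGW,malisoff,ML26}.

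\begin{thebibliography}{99}

\bibitem{BCD} M.~Bardi and I.~Capuzzo-Dolcetta. \emph{Optimal Control and Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}. Birkh\"auser, 1997.

\bibitem{bony} J.-M. Bony. Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es. \emph{Ann. Inst. Fourier}, 19:277--304, 1969.

\bibitem{brezis} H.~Brezis. On a characterization of flow-invariant sets. \emph{Comm. Pure Appl. Math.}, 23:261--263, 1970.

\bibitem{CGW} F.~Camilli, L.~Gr\"une, and F.~Wirth. A generalization of Zubov's method to perturbed systems. \emph{SIAM J. Control Optim.}, 40(2):496--515, 2001.

\bibitem{CEL} M.~G. Crandall, L.~C. Evans, and P.-L. Lions. Some properties of viscosity solutions of Hamilton--Jacobi equations. \emph{Trans. Amer. Math. Soc.}, 282(2):487--502, 1984.

\bibitem{CL} M.~G. Crandall and P.-L. Lions. Viscosity solutions of Hamilton--Jacobi equations. \emph{Trans. Amer. Math. Soc.}, 277(1):1--42, 1983.

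\bibitem{LMFZ} J.~Liu, Y.~Meng, M.~Fitzsimmons, and R.~Zhou. Physics-informed neural network Lyapunov functions: PDE characterization, learning, and verification. \emph{Automatica}, 175:112193, 2025. arXiv:2312.09131.

\bibitem{malisoff} M.~Malisoff. Further results on Lyapunov functions and domains of attraction for perturbed asymptotically stable systems. arXiv:math/0311267, 2003.

\bibitem{ML25} Y.~Meng and J.~Liu. Towards learning and verifying maximal Lyapunov-barrier functions with a Zubov PDE formulation. arXiv:2511.09523, 2025.

\bibitem{ML26} Y.~Meng and J.~Liu. Characterization of safe stabilization and control Lyapunov-barrier functions via Zubov equation formulation. arXiv:2604.00941, 2026.

\bibitem{MZL} Y.~Meng, R.~Zhou, and J.~Liu. Learning regions of attraction in unknown dynamical systems via Zubov--Koopman lifting: Regularities and convergence. arXiv:2311.15119, 2023.

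\bibitem{soravia} P.~Soravia. Optimality principles and representation formulas for viscosity solutions of Hamilton--Jacobi equations I. \emph{Adv. Differential Equations}, 4:275--296, 1999.

\bibitem{teschl} G.~Teschl. \emph{Ordinary Differential Equations and Dynamical Systems}. American Mathematical Society, 2012.

\bibitem{zubov} V.~I. Zubov. \emph{Methods of A.~M. Lyapunov and Their Application}. Noordhoff, 1964.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:V}}\label{app:V}

\begin{proof}
For $T>0$, let $V_T(x)=\int_0^T\omega(\phi(t,x))\,dt$. This function is continuous on the open set where $\phi(T,\cdot)$ is defined, and
\begin{equation}\label{eq:split}
V=V_T+V\circ\phi(T,\cdot)\quad\text{on }\D .
\end{equation}

(1) Let $x\in\D$ and $\eps>0$. By Assumption~\ref{as:omega}(ii), $V<\eps$ on an open ball about the origin. Choose $T$ so that $\phi(T,x)$ lies in this ball. Then \eqref{eq:split} gives $V_T\le V\le V_T+\eps$ near $x$. As $\eps$ is arbitrary, $V$ is finite and continuous at $x$. Differentiating $V(\phi(t,x))=\int_t^\infty\omega(\phi(s,x))\,ds$ gives $\dot V(x)=-\omega(x)$.

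If $x\in\partial\D$, its trajectory exists for all $t\ge0$ by (iii) and avoids the neighborhood $\D$ of the origin. By (i), $\omega\ge c>0$ along it. Thus $\liminf_{y\to x}V(y)\ge V_T(x)\ge cT$ for every $T$, and $V$ is continuous at $x$. Outside $\bar\D$, $V$ is constant.

(2) Choose $T$ with $Me^{-\lambda T}<\frac12$, and let $F=\phi(T,\cdot)$. This map is $C^1$ and $\abs{F(x)}\le Me^{-\lambda T}\abs{x}$ near $0$, so $\norm{DF(0)}<\frac12$. Hence $\norm{DF}\le\frac12$ on a closed ball $B\subseteq\D$ centered at $0$. It follows that $F(B)\subseteq B$ and that the iterate $F^j$ is $2^{-j}$-Lipschitz on $B$. Cutting the integral \eqref{eq:V} at the multiples of $T$ gives
\[
V=\sum_{j=0}^\infty V_T\circ F^j\quad\text{on }B .
\]
If $\omega$ is locally Lipschitz, then $V_T$ has a Lipschitz constant $C$ on $B$. The $j$th term is $C2^{-j}$-Lipschitz, so $V$ is $2C$-Lipschitz on $B$. If $\omega$ is $C^1$, then the $j$th term is also $C^1$, with gradient bounded by $C2^{-j}$ in the interior of $B$. The series of gradients converges uniformly there, so $V$ is $C^1$ there.

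Finally, for any $x\in\D$ there is a time $S$ at which $\phi(S,x)$ is interior to $B$. By \eqref{eq:split} with $S$ in place of $T$, $V$ has the same regularity near $x$.
\end{proof}

\section{Proof of Proposition~\ref{prop:char}}\label{app:char}

\begin{proof}
Suppose that $\dot u=-\ell$. At a local extremum of $u-h$ we have $Dh\cdot f=\dot h=\dot u=-\ell$, so $u$ is a viscosity solution.

Conversely, let $u$ be a viscosity solution. It suffices to show that every solution $\gamma:[0,T]\to\Omega$ of \eqref{eq:sys} satisfies
\begin{equation}\label{eq:arc}
u(\gamma(0))\le u(\gamma(T))+\int_0^T\ell(\gamma(s))\,ds .
\end{equation}
Indeed, by Definition~\ref{def:visc} the pair $(-u,-\ell)$ satisfies the same hypothesis. Equality then holds in \eqref{eq:arc} for every $\gamma$, which gives $\dot u=-\ell$.

Let $K\subseteq\Omega$ be a compact neighborhood of $\gamma([0,T])$, let $L$ be a Lipschitz constant of $f$ on $K$, and fix $\eta>0$. For $k\ge1$, let $(t_k,y_k)$ maximize
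\[
\Phi_k(t,y)=u(y)-ke^{-2Lt}\abs{y-\gamma(t)}^2+\int_0^t\bigl(\ell(\gamma(s))+\eta\bigr)\,ds
\]
over $[0,T]\times K$, and put $x_k=\gamma(t_k)$. From $\Phi_k(t_k,y_k)\ge\Phi_k(t_k,x_k)$ we get
\[
ke^{-2LT}\abs{y_k-x_k}^2\le2\max_K\abs{u},
\]
so $y_k-x_k\to0$. For large $k$, therefore, $y_k$ is interior to $K$ and $\ell(y_k)<\ell(x_k)+\eta$.

For such $k$, apply Definition~\ref{def:visc} at $y_k$ with $h(y)=ke^{-2Lt_k}\abs{y-x_k}^2$. It gives $p\cdot f(y_k)\ge-\ell(y_k)$, where $p=2ke^{-2Lt_k}(y_k-x_k)$. Hence
\begin{align*}
\partial_t\Phi_k(t_k,y_k)&=L\abs{p}\abs{y_k-x_k}+p\cdot f(x_k)+\ell(x_k)+\eta\\
&\ge p\cdot f(y_k)+\ell(x_k)+\eta>0 .
\end{align*}
At a maximum, this forces $t_k=T$. Thus $y_k\to\gamma(T)$, and
\[
u(\gamma(0))=\Phi_k(0,\gamma(0))\le\Phi_k(T,y_k)\le u(y_k)+\int_0^T\ell(\gamma(s))\,ds+\eta T .
\]
Letting $k\to\infty$ and then $\eta\to0$ proves \eqref{eq:arc}.
\end{proof}

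\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
(1) By Proposition~\ref{prop:V}(1), $W$ is continuous and
\begin{equation}\label{eq:Wdot}
\dot W=-\omega\,\psi(W)(1-W)\quad\text{on }\Real^n .
\end{equation}
On $\D$ this is the chain rule, and off $\D$ both sides vanish. By Proposition~\ref{prop:char}, $W$ is a viscosity solution of \eqref{eq:zubov}. It satisfies \eqref{eq:bc} and $\psi(W)>0$.

Let $u\in C(\bar\Omega)$ be any viscosity solution of \eqref{eq:zubov}--\eqref{eq:bc} with $\psi(u)>0$. Proposition~\ref{prop:char}, applied with the continuous function $\ell=\omega\,\psi(u)(1-u)$, gives $\dot u=-\omega\,\psi(u)(1-u)$. Subtracting \eqref{eq:Wdot}, we find that $d=u-W$ satisfies
\[
\dot d=\omega\,\psi(u)\,d-\omega\,(1-W)\bigl(\psi(u)-\psi(W)\bigr)\quad\text{in }\Omega .
\]
Since $u$ is bounded, $\psi$ is locally Lipschitz, and $\min_{[0,1]}\psi>0$, there is a constant $\kappa$ with
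\[
\abs{\psi(u)-\psi(W)}\le\kappa\,\psi(W)\abs{d}\quad\text{on }\bar\Omega .
\]
By $W\le1$ and \eqref{eq:Wdot}, it follows that $d\,\dot d\ge\omega\,\psi(u)\,d^2+\kappa\dot Wd^2$. Hence $E=e^{-2\kappa W}d^2$ satisfies
\[
\dot E=2e^{-2\kappa W}\bigl(d\,\dot d-\kappa\dot Wd^2\bigr)\ge2\omega\,\psi(u)\,E\quad\text{in }\Omega .
\]
The function $E$ is continuous on the compact set $\bar\Omega$ and vanishes on $\partial\Omega\cup\{0\}$. A positive maximum would be attained in $\Omega\setminus\{0\}$, where it would give $0=\dot E\ge2\omega\,\psi(u)E>0$. Therefore $E\equiv0$ and $u=W$.

For the second assertion, it suffices to check that $\psi>0$ on $I$. This is given for $s\ge0$. For $s<0$ in $I$, monotonicity and $0=W(0)\in I$ give $(1-s)\psi(s)\ge\psi(0)>0$.

(2) and (3). The set $\Real^n\setminus\partial\D$ is the union of the open sets $\Real^n\setminus\bar\D$ and $\D$. On the first, $W=1$. On the second, $W=\beta\circ V$ with $\beta\in C^1$, so Proposition~\ref{prop:V}(2) gives the stated regularity. By Rademacher's theorem, $W$ is differentiable at almost every point of $\Real^n\setminus\partial\D$. At each such point $DW\cdot f=\dot W$, and \eqref{eq:Wdot} is the required equation.
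\end{proof}

\end{document}
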